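\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\br}[1]{\langle #1 \rangle}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dist}{dist}
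\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rk}{rk}
\numberwithin{equation}{section}

\begin{document}

\title{Entropic Optimal Transport:\\ Curvature, Dimension and Exponential Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the optimizers of entropically regularized optimal transport decay exponentially away from the support of the limiting transport. Equivalently, we ask when the large deviations rate function of Bernton, Ghosal and Nutz vanishes only on that support. The cost is smooth, twisted and nondegenerate on compact $c$-convex domains of~$\R^d$, and the first marginal has a density bounded away from zero and infinity on its domain. Under the strong Ma--Trudinger--Wang condition, exponential convergence holds for every second marginal. Under the weak condition, it holds for every Ahlfors regular second marginal of dimension $s\le1$ or $s>d-1$. Both thresholds are sharp: for the quadratic cost on a cube, each remaining~$s$ admits an example where the decay is at best polynomial. If the weak condition fails, there are counterexamples for every~$s$, and also among smooth positive densities. No regularity of the transport map is assumed.
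\end{abstract}

\section{Introduction}\label{se:intro}

Entropic regularization is a standard tool for computing optimal transports on a large scale~\cite{PC}, and it matters in its applications where the regularized coupling puts its mass. Given marginals $\mu,\nu$ and a cost~$c$, let $\pi_\eps$ be the minimizer of
\[
  \inf_{\pi\in\Pi(\mu,\nu)} \int c\,d\pi+\eps H(\pi|\mu\otimes\nu),
\]
where $\Pi(\mu,\nu)$ denotes the couplings and $H$ the relative entropy. Suppose that $\pi_\eps$ converges to an optimal transport $\pi_*$ as $\eps\to0$, and write $\Gamma=\spt\pi_*$. We say that \emph{exponential convergence} holds if
\begin{equation}\label{eq:E}\tag{E}
  \limsup_{\eps\to0}\eps\log\pi_\eps(F)<0\quad\mbox{for every compact $F$ with $F\cap\Gamma=\emptyset$.}
\end{equation}
When both marginals have finite support, \eqref{eq:E} is true for any cost~\cite{CSM}. This reflects strict complementarity in linear programming.

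For general marginals, Bernton, Ghosal and Nutz~\cite{BGN} established a large deviations principle. If the Kantorovich potential~$\psi$ is unique, its rate function is
\begin{equation}\label{eq:I}
  I(x,y)=c(x,y)+\psi(x)-\psi^c(y).
\end{equation}
The principle yields exponential decay only at points where $I>0$. This led them to ask in~\cite[Section~5]{BGN} whether $\Gamma$ exhausts the zeros of~$I$ in the product of its two projections. For twisted costs, they confirmed this at interior points where the transport map is continuous. They also treated semi-discrete problems on strictly $c$-convex domains under a condition of Ma--Trudinger--Wang (MTW) type, and gave a counterexample with a cost that is not twisted. However, transport maps are often discontinuous when the target is nonconvex or of lower dimension, even for the quadratic cost.

We show that the answer is governed by two quantities: the sign of the MTW curvature of~$c$ and the dimension of~$\nu$. A compactly supported probability measure $\nu$ on $\R^d$ is called \emph{$s$-regular} (in the sense of Ahlfors) if, for some constant~$C$,
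\begin{equation}\label{eq:regular}
  r^s/C\le\nu(B_r(y))\le Cr^s\quad\mbox{for all}\quad y\in\spt\nu,\quad 0<r\le1 .
\end{equation}
The case $s=0$ is that of finitely many atoms, while $s=d$ includes densities bounded above and below on any bounded Lipschitz domain. In between are volume measures of compact submanifolds and many fractal measures.

Our standing Assumption~\ref{as:main} is the usual framework of regularity theory. The cost is $C^4$, twisted and nondegenerate on compact, mutually $c$-convex domains $\X,\Y\subset\R^d$, $d\ge2$, and $\mu$ has a density bounded above and below on~$\X$. The measure $\nu$ ranges over the set $\cP(\Y)$ of probability measures on~$\Y$; its support $\Y_0$ need not be convex or connected. The weak and strong MTW conditions are recalled in Definition~\ref{de:MTW}. The quadratic cost satisfies the weak one but not the strong one.

\begin{theorem}\label{th:main}
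Let Assumption~\ref{as:main} hold.
\begin{itemize}
\item[(a)] If $c$ satisfies the strong MTW condition, \eqref{eq:E} holds for every $\nu\in\cP(\Y)$.
\item[(b)] If $c$ satisfies the weak MTW condition, \eqref{eq:E} holds for every $s$-regular $\nu\in\cP(\Y)$ with $0\le s\le1$ or $d-1<s\le d$.
\item[(c)] Let $c(x,y)=|x-y|^2/2$, let $\mu$ be uniform on a unit cube~$\X$, and let $\Y$ be a sufficiently large ball. For every $1<s\le d-1$ there are an $s$-regular $\nu\in\cP(\Y)$, a compact set $F$ disjoint from $\Gamma$ and a constant~$C$ such that
\[
  \pi_\eps(F)\ge\eps^s/C\quad\mbox{for all}\quad 0<\eps\le1 .
\]
\item[(d)] If $c$ violates the weak MTW condition, every convex and weakly dense subset of $\cP(\Y)$ contains a measure $\nu$ for which \eqref{eq:E} fails.
\end{itemize}
\end{theorem}

Thus the semi-discrete and the continuous problem both behave well for the quadratic cost, whereas problems lying between them may not. This gap is empty in the plane and opens up for $d\ge3$.

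For each $s\in[0,d]$, the $s$-regular measures form a convex and weakly dense subset of $\cP(\Y)$. So do the measures with a smooth positive density, and these are $d$-regular. Parts~(b) and~(d) therefore give a probabilistic characterization of the weak MTW condition.

\begin{corollary}\label{co:iff}
Let Assumption~\ref{as:main} hold and fix $s\in[0,1]\cup(d-1,d]$. The following are equivalent:
\begin{itemize}
\item[(i)] $c$ satisfies the weak MTW condition;
\item[(ii)] \eqref{eq:E} holds for every $\nu$ with a smooth, strictly positive density on~$\Y$;
\item[(iii)] \eqref{eq:E} holds for every $s$-regular $\nu\in\cP(\Y)$.
\end{itemize}
\end{corollary}

Except at the endpoint $s=1$, we also obtain bounds that hold at fixed~$\eps$.

\begin{theorem}\label{th:quant}
In the setting of Theorem~\ref{th:main}\,(a), or of~(b) with $s\ne1$, there are $p,C<\infty$ such that
\begin{equation}\label{eq:growth}
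  I\ge\dist(\cdot,\Gamma)^p/C\quad\mbox{on}\quad\X\times\Y_0,
\end{equation}
and for all $0<\eps\le1/2$ and $r>0$ with $r^p\ge C\eps^{1/(2d+3)}$,
\begin{equation}\label{eq:tail}
  \pi_\eps\{\dist(\cdot,\Gamma)\ge r\}\le\exp\Big(-\frac{r^p}{C\eps}\Big).
\end{equation}
One can take $p=4$ in~(a), and $p=2/(1-s)$ in~(b) with $s<1$. In~(b) with $s>d-1$, the set $\Gamma$ is the graph of a H\"older continuous map $\Y_0\to\X$.
\end{theorem}

The two thresholds have different origins. The proofs use the sections $S(y,h)=\{I(\cdot,y)\le h\}$, which are convex in suitable coordinates under the weak MTW condition. Suppose that $I(x,y)=0$ for some $y\in\Y_0$ although $(x,y)\notin\Gamma$. Then $S(y,0)$ contains a segment along which $\psi$ has a crease. Because of the crease, the ball $B_r(y)$ receives its mass from a set of volume $o(r)$, which is impossible if $s\le1$. Because of the segment, the targets whose sections resemble $S(y,0)$ lie close to a hypersurface. They carry very little mass if $s>d-1$, and a covering argument shows that this is too little to absorb the mass of their sections.

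The second argument is the main technical step. It gives strict $c$-convexity of~$\psi$, up to the boundary and with a power modulus, using only the mass that $\nu$ assigns to Euclidean balls. In particular it avoids Alexandrov's estimate, through which convexity of the target usually enters. The exponent $p$ it produces is large, and we have not tried to optimize it.

The paper proceeds as follows. After a discussion of earlier work, Section~\ref{se:setting} fixes the setting and reduces~\eqref{eq:E} to a statement about the zeros of~$I$. Section~\ref{se:sections} develops the geometry of sections. Section~\ref{se:positive} proves parts~(a) and~(b) of Theorem~\ref{th:main} together with Theorem~\ref{th:quant}, and Section~\ref{se:negative} proves parts~(c) and~(d). Two auxiliary results of a known type are proved in the appendices: a uniform bound for the density of $\pi_\eps$ in Appendix~\ref{se:density}, and a maximum principle in Appendix~\ref{se:maxPrinciple}.

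\subsection{Related Literature}

The closest work is \cite[Section~5 and Appendix~C]{BGN}, described above. Its hypotheses allow for unbounded supports, which we do not treat. Nutz and Wiesel~\cite{NW} related the large deviations principle to the convergence of Schr\"odinger potentials, and Kato~\cite{Kato} extended it to path space. Gwozdz showed that the upper bound can fail for closed sets~\cite{Gw1} and that $\pi_\eps$ need not converge in general~\cite{Gw2}. Neither difficulty arises here, as our domains are compact and the optimal transport is unique. For the quadratic cost and densities bounded above and below on open sets, the partial regularity theory of Figalli and Kim~\cite{FK} excludes zeros of $I$ outside $\Gamma$ whose two coordinates are both interior points; see also \cite[Section~2.5]{MR}. This does not cover boundary points of the target, where such zeros can indeed occur (Example~\ref{ex:ac}).

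The MTW condition originates in~\cite{MTW}. Loeper~\cite{Loeper} found its geometric meaning as a maximum principle and showed that the weak condition is necessary for continuity of transport maps. We use the quantitative form of that principle due to Kim and McCann~\cite{KM}, Villani~\cite[Chapter~12]{Villani} and Guillen and Kitagawa~\cite{GK}. Part~(a) of Theorem~\ref{th:main} is a short consequence. The proof of~(d) starts, like Loeper's counterexample, from a maximum of finitely many cost functions. A discontinuity alone does not contradict~\eqref{eq:E}, however, and we have to find a marginal at which a new piece of the support is about to appear.

The last assertion of Theorem~\ref{th:quant} belongs to regularity theory. For the quadratic cost, Caffarelli proved H\"older continuity of maps onto a convex domain in the interior~\cite{Caf1}, and up to the boundary when both domains are convex~\cite{Caf2}. Andriyanova and Chen~\cite{AC} allowed the domain of the map to have finitely many convex holes; see \cite{MoR,HL} for Sobolev estimates on nonconvex planar domains. Under the weak MTW condition and for bounded densities, interior regularity is due to Figalli, Kim and McCann~\cite{FKM} and to~\cite{GK}, and closed manifolds are treated in~\cite{OAI}. The exponent $d-1$ already appears in~\cite{Loeper}, where an upper bound on the mass of balls yields H\"older continuity under the strong condition. Our comparison between the middle and the ends of a flat section follows Caffarelli's strategy in spirit, and the covering lemma adapts the use of Macbeath regions in convex geometry~\cite{ELR,BL}.

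\section{Rate Function and Spurious Zeros}\label{se:setting}

We write $B_r(z)$ for open Euclidean balls and $\cL^d$ for Lebesgue measure. Distances in $\R^d\times\R^d$ refer to the metric $\max\{|x-x'|,|y-y'|\}$. The letter $C$ denotes a finite constant that depends only on the data and may change from line to line.

\begin{assumption}\label{as:main}
(a) The sets $\X,\Y\subset\R^d$, $d\ge2$, are nonempty, compact and equal to the closures of their interiors. The cost $c$ is $C^4$ on a neighborhood of $\X\times\Y$, and $\det D^2_{xy}c\ne0$ on $\X\times\Y$.

(b) For all $x\in\X$ and $y\in\Y$, the maps
\[
  \Phi_y:=-\nabla_yc(\cdot,y):\X\to\R^d,\qquad \Psi_x:=-\nabla_xc(x,\cdot):\Y\to\R^d
\]
are injective and have convex ranges.

(c) The probability measure $\mu$ on $\X$ has a density with values in $[\Lambda^{-1},\Lambda]$, for some $\Lambda<\infty$.
\end{assumption}

For the quadratic cost, (a) and~(b) just say that $\X$ and $\Y$ are convex bodies. Unless stated otherwise, Assumption~\ref{as:main} is in force from now on. Using a cutoff, we take $c$ to be $C^4$ with compact support in $\R^{2d}$. Set
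\[
  \Delta(x,x';y,y'):=c(x,y)+c(x',y')-c(x,y')-c(x',y).
\]
By compactness and Taylor's formula, there is $L\ge1$ such that all $\Phi_y$ and $\Psi_x$ are $L$-bi-Lipschitz and
\begin{align}
  |\Delta(x,x';y,y')|&\le L|x-x'||y-y'|,\label{eq:Delta1}\\
  |\Delta(x,x';y,y')-\br{\Phi_y(x)-\Phi_y(x'),y'-y}|&\le L|x-x'||y-y'|^2.\label{eq:Delta2}
\end{align}
The \emph{$y$-segment} from $x_0\in\X$ to $x_1\in\X$ is the curve $(x_t)_{t\in[0,1]}$ in $\X$ with $\Phi_y(x_t)=(1-t)\Phi_y(x_0)+t\Phi_y(x_1)$. Its first two derivatives are uniformly bounded. We define $x$-segments in $\Y$ analogously. As $\Phi_y(\X)$ is a convex body, we have $\cL^d(\partial\X)=0$ and
\begin{equation}\label{eq:volume}
  \cL^d(\X\cap B_r(x))\ge r^d/C\quad\mbox{for}\quad x\in\X,\quad 0<r\le1,
\end{equation}
and the same is true for~$\Y$.

\begin{definition}\label{de:MTW}
Given $(x,y)\in\X\times\Y$ and $\xi,\eta\in\R^d$, let $(y_\tau)$ be the curve through $y_0=y$ defined for small $|\tau|$ by $-\nabla_xc(x,y_\tau)=\Psi_x(y)+\tau\eta$, and set
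\[
  \fS_{x,y}(\xi,\eta):=-\frac{d^2}{d\tau^2}\Big|_{\tau=0}\br{D^2_{xx}c(x,y_\tau)\xi,\xi}.
\]
The \emph{weak MTW condition} requires $\fS_{x,y}(\xi,\eta)\ge0$ for all $(x,y)\in\X\times\Y$ and all nonzero $\xi\perp\eta$. The \emph{strong MTW condition} requires strict inequality.
\end{definition}

Fix $\nu\in\cP(\Y)$ and an optimal transport $\pi_*$ with support~$\Gamma$. By compactness, the projections of $\Gamma$ are $\spt\mu=\X$ and $\Y_0:=\spt\nu$. Kantorovich duality \cite[Theorem~5.10]{Villani} provides a $c$-convex function $\psi$ on $\X$, with conjugate $\psi^c(y)=\min_{x\in\X}[\psi(x)+c(x,y)]$, such that the function $I$ of~\eqref{eq:I} satisfies
\begin{equation}\label{eq:min}
  \min_{x'\in\X}I(x',y)=\min_{y'\in\Y}I(x,y')=0\ \mbox{ for all }(x,y)\in\X\times\Y,\qquad I=0\ \mbox{ on }\Gamma .
\end{equation}
The functions $\psi$ and $I$ are Lipschitz, with constants depending only on~$c$. The potentials cancel in
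\begin{equation}\label{eq:fourPoint}
  I(x,y)+I(x',y')-I(x,y')-I(x',y)=\Delta(x,x';y,y'),
\end{equation}
and since $I\ge0$, it follows that
\begin{equation}\label{eq:triangle}
  I(x,y)\le I(x,y')+I(x',y)+L|x-x'||y-y'|.
\end{equation}
Let $\X_1$ be the set of points in $\Int\X$ where $\psi$ is differentiable; it has full measure in~$\X$. If $x\in\X_1$ and $I(x,y')=0$, then $\nabla\psi(x)=\Psi_x(y')$ and hence
\begin{equation}\label{eq:gradient}
  \nabla_xI(x,y)=\Psi_x(y')-\Psi_x(y),\qquad y\in\Y .
\end{equation}
In particular, $I(x,\cdot)$ has exactly one zero for $x\in\X_1$. Thus $\pi_*$ is unique, and $\pi_\eps\to\pi_*$ by \cite[Proposition~3.2]{BGN}.

The next result is a uniform version of the large deviations principle of~\cite{BGN}. Without a rate, it is contained in~\cite{NW}. The proof is given in Appendix~\ref{se:density}, and the exponent is not claimed to be optimal.

\begin{proposition}\label{pr:density}
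We have $d\pi_\eps/d(\mu\otimes\nu)=e^{-I_\eps/\eps}$ for a function $I_\eps$ on $\X\times\Y$ which does not depend on the choice of~$\psi$ and satisfies
\[
  \sup_{\X\times\Y}|I_\eps-I|\le C\eps^{1/(2d+3)},\qquad0<\eps\le1/2 .
\]
In particular, $I$ is uniquely determined on $\X\times\Y$.
\end{proposition}

\begin{definition}
A point $(x,y)\in(\X\times\Y_0)\setminus\Gamma$ with $I(x,y)=0$ is called a \emph{spurious zero}.
\end{definition}

\begin{corollary}\label{co:reduction}
Property~\eqref{eq:E} holds if and only if there is no spurious zero. Moreover, \eqref{eq:growth} implies~\eqref{eq:tail}, with a larger constant.
\end{corollary}

\begin{proof}
If there is no spurious zero and $F$ is compact and disjoint from~$\Gamma$, then $I$ is bounded away from zero on $F\cap(\X\times\Y_0)$, and Proposition~\ref{pr:density} gives~\eqref{eq:E}. Conversely, let $F$ be a compact neighborhood of a spurious zero, disjoint from~$\Gamma$. Then $F\cap\{I<\delta\}$ has positive $\mu\otimes\nu$-measure for each $\delta>0$, so that $\eps\log\pi_\eps(F)\to0$. Finally, under~\eqref{eq:growth}, we have $I_\eps\ge r^p/(2C)$ at all points of $\X\times\Y_0$ with distance at least $r$ from~$\Gamma$, as soon as $r^p$ exceeds a large multiple of $\eps^{1/(2d+3)}$.
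\end{proof}

\section{Geometry of Sections}\label{se:sections}

In this section, $c$ satisfies the weak MTW condition. Assumption~\ref{as:main}\,(c) is not needed: $\mu\in\cP(\X)$ is arbitrary, and $I$ is given by any Kantorovich potential, so that \eqref{eq:min}--\eqref{eq:triangle} hold. The \emph{section} of $y\in\Y$ at height $h\ge0$ is the nonempty compact set
\[
  S(y,h):=\{x\in\X:\,I(x,y)\le h\}.
\]
Curvature enters through the following form of Loeper's maximum principle, proved in Appendix~\ref{se:maxPrinciple}. For the quadratic cost, the function $f$ below is affine and one can take $\omega(t)=t$.

\begin{lemma}\label{le:max}
There are $M\ge1$ and an increasing bijection $\omega$ of $[0,1]$ with $\omega(t)\le Mt$ such that the following holds. Let $y,y'\in\Y$, let $(x_t)$ be a $y$-segment, and set $f(t):=I(x_t,y)-I(x_t,y')$. If $h\ge\max\{f(0),f(1)\}$, then
\begin{equation}\label{eq:max}
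  f(t)\le(1-\omega(t))f(0)+\omega(t)h,\qquad t\in[0,1].
\end{equation}
Under the strong MTW condition, we also have
\begin{equation}\label{eq:maxStrong}
  f(1/2)\le h-|x_1-x_0|^2|y-y'|^2/C .
\end{equation}
\end{lemma}

\begin{lemma}\label{le:sections}
Along any $y$-segment,
\begin{equation}\label{eq:quasi}
\begin{split}
  I(x_t,y)&\le(1-\omega(t))I(x_0,y)+\omega(t)\max\{I(x_0,y),I(x_1,y)\}\\
  &\le I(x_0,y)+MtI(x_1,y).
\end{split}
\end{equation}
The sets $\Phi_y(S(y,h))$ are convex, and for $a\ge1$,
\begin{equation}\label{eq:doubling}
  \cL^d(S(y,ah))\le(L^2Ma)^d\,\cL^d(S(y,h)).
\end{equation}
\end{lemma}

\begin{proof}
Given $t$, choose $y'$ with $I(x_t,y')=0$. Then $f(t)=I(x_t,y)$, whereas $f(i)\le I(x_i,y)$ for $i=0,1$. Thus~\eqref{eq:max} yields~\eqref{eq:quasi}, whose first line implies the convexity. By the second line, the homothety with ratio $1/(Ma)$ centered at a point of $\Phi_y(S(y,0))$ maps $\Phi_y(S(y,ah))$ into $\Phi_y(S(y,h))$. This gives~\eqref{eq:doubling}.
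\end{proof}

The next lemma says that a fixed fraction of the mass in a union of sections is transported to targets whose own sections are at least as large. We state it under a local version of Assumption~\ref{as:main}\,(c): for a point $x_*\in\X$ and some $\rho_0>0$,
\begin{equation}\label{eq:local}
  \mu\le\Lambda\cL^d\ \mbox{ on }\X,\qquad \mu\ge\Lambda^{-1}\cL^d\ \mbox{ on }\X\cap B_{\rho_0}(x_*).
\end{equation}

\begin{lemma}[Covering]\label{le:cover}
Let~\eqref{eq:local} hold. There are $C_1\ge1$ and $C$, depending only on $c,\X,\Y,\Lambda,\rho_0$, with the following property. Let $h>0$ and let $E\subset\Y$ be such that $x_*\in S(y,h)$ for all $y\in E$. Let $A$ be a Borel set containing
\[
  \{y'\in\Y_0:\ S(y,h)\subset S(y',C_1h)\mbox{ for some }y\in E\}.
\]
Then $\bigcup_{y\in E}S(y,h)$ is contained in a compact set of $\mu$-measure at most $C\nu(A)$.
\end{lemma}

\begin{proof}
Fix $\theta\in(0,1/2)$ with $2\theta L^2\diam\X<\rho_0$. As $I$ is Lipschitz, \eqref{eq:volume} bounds the volume of $S(y,h)$ from below by a positive number independent of~$y$. For $y\in E$, let $z$ be the barycenter of the convex body $K=\Phi_y(S(y,h))$ and define the core
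\[
  S'(y):=\Phi_y^{-1}\big((1-2\theta)\Phi_y(x_*)+\theta z+\theta K\big)\subset S(y,h)\cap B_{\rho_0}(x_*).
\]
Its volume is at least $\cL^d(S(y,h))/C$. We claim that
\begin{equation}\label{eq:core}
  I(x',y')\le C_1\big(h+I(x,y')\big)\quad\mbox{for}\quad x\in S'(y),\ x'\in S(y,h),\ y'\in\Y .
\end{equation}
Recall the classical inclusion $z-(K-z)/d\subset K$. It shows that $z$ is a convex combination of $\Phi_y(x')$, with weight $1/(d+1)$, and another point of~$K$. Hence $x=x_t$ for $t:=1-\theta/(d+1)$ and a $y$-segment in $S(y,h)$ starting at $x_0=x'$. The function $f$ of Lemma~\ref{le:max} is at most $h$ on this segment, and~\eqref{eq:max} gives
\[
  I(x',y')\le h-f(0)\le\frac{h-f(t)}{1-\omega(t)}\le\frac{h+I(x,y')}{1-\omega(t)} .
\]
This is~\eqref{eq:core} with $C_1=1/(1-\omega(t))$.

As the volumes of the cores are bounded below, there is a finite maximal family of disjoint cores $S'(y_1),\dots,S'(y_n)$. Every core $S'(y)$ meets some $S'(y_i)$, and then $S(y,h)\subset S(y_i,2C_1h)$ by~\eqref{eq:core}. Using~\eqref{eq:doubling} and~\eqref{eq:local},
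\[
  \mu\Big(\bigcup_iS(y_i,2C_1h)\Big)\le C\sum_i\cL^d(S'(y_i))\le C\mu\Big(\bigcup_iS'(y_i)\Big).
\]
If $x\in S'(y_i)$ and $(x,y')\in\Gamma$, then~\eqref{eq:core} shows that $S(y_i,h)\subset S(y',C_1h)$, so that $y'\in A$. As $\pi_*$ is a coupling, $\mu(\bigcup_iS'(y_i))\le\nu(A)$.
\end{proof}

\section{Positivity of the Rate Function}\label{se:positive}

We continue to assume the weak MTW condition. In view of Corollary~\ref{co:reduction}, parts~(a) and~(b) of Theorem~\ref{th:main} and Theorem~\ref{th:quant} follow from Propositions~\ref{pr:strong} and~\ref{pr:low} and Corollary~\ref{co:high} below.

\subsection{Positive Curvature}

\begin{proposition}\label{pr:strong}
Under the strong MTW condition, $I\ge\dist(\cdot,\Gamma)^4/C$ on $\X\times\Y_0$ for every $\nu\in\cP(\Y)$.
\end{proposition}

\begin{proof}
Let $(x_0,y)\in\X\times\Y_0$ have distance $\rho>0$ from $\Gamma$, and set $h=I(x_0,y)$. Choose $x'$ with $(x',y)\in\Gamma$; then $|x'-x_0|\ge\rho$. The $y$-segment from $x_0$ to $x'$ lies in $S(y,h)$. Let $x_1$ be its first point at distance $\rho/2$ from~$x_0$, and let $(x_t)$ be the $y$-segment from $x_0$ to~$x_1$. Choose $y'$ with $(x_{1/2},y')\in\Gamma$. As $|x_{1/2}-x_0|<\rho$, we must have $|y'-y|\ge\rho$. In Lemma~\ref{le:max} we have $f\le h$ and $f(1/2)\ge0$, so that~\eqref{eq:maxStrong} gives $h\ge\rho^4/C$.
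\end{proof}

\subsection{Targets of Low Dimension}

A section is thin if it contains a point near which no mass is sent to the vicinity of its target.

\begin{lemma}\label{le:thin}
Let $(x_*,y)\in\X\times\Y_0$ have distance $\rho>0$ from~$\Gamma$. Then
\[
  \mu(S(y,h))\le Ch/\rho^2\quad\mbox{for all}\quad h\ge I(x_*,y).
\]
\end{lemma}

\begin{proof}
Consider the Lipschitz function $g=I(\Phi_y^{-1}(\cdot),y)$ on $\Phi_y(\X)$, its convex sublevel sets $K_t=\{g\le t\}$, and the ball $B=B_{\rho/L}(\Phi_y(x_*))$. If $x\in\X_1\cap B_\rho(x_*)$ and $(x,y')\in\Gamma$, then $|y'-y|\ge\rho$, and~\eqref{eq:gradient} yields $|\nabla_xI(x,y)|\ge\rho/L$. Therefore $|\nabla g|\ge\rho/C$ a.e.\ on $B\cap\Phi_y(\X)$.

For $t>0$ we have $\{g=t\}\subset\partial K_t$. Indeed, the segment from a zero of~$g$ to an interior point $z$ of $K_t$ can be prolonged within~$K_t$, and then $g(z)<t$ by the first line of~\eqref{eq:quasi}. Convexity gives $\cH^{d-1}(B\cap\partial K_t)\le\cH^{d-1}(\partial B)$. By the coarea formula,
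\[
  \frac{\rho}{C}\,\cL^d(B\cap K_h)\le\int_0^h\cH^{d-1}(B\cap\partial K_t)\,dt\le Ch\rho^{d-1}.
\]
Finally, $\Phi_y(x_*)\in K_h$ and $\rho\le\diam\X$, so a homothety with center $\Phi_y(x_*)$ and ratio $\rho/C$ maps $K_h$ into $B\cap K_h$. Hence $\cL^d(K_h)\le C\rho^{-d}h\rho^{d-2}$.
\end{proof}

\begin{proposition}\label{pr:low}
If $(x_*,y)$ is a spurious zero, then $\nu(B_r(y))=o(r)$ as $r\to0$. In particular, there is no spurious zero if $\nu$ is $s$-regular with $s\le1$. If $s<1$, then~\eqref{eq:growth} holds with $p=2/(1-s)$.
\end{proposition}

\begin{proof}
Let $(x_*,y)\in\X\times\Y_0$ have distance $\rho>0$ from $\Gamma$, and set $D=\diam\X$. If $(x,y')\in\Gamma$ and $|y'-y|<r$, then~\eqref{eq:triangle} shows that
\[
  I(x,y)\le Lr\dist(x,S(y,0))\le LDr .
\]
Let $\delta(r)\le D$ be the largest distance from a point of $S(y,LDr)$ to $S(y,0)$. By compactness, $\delta(r)\to0$ as $r\to0$. The last display improves to $I(x,y)\le Lr\delta(r)$, and therefore
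\begin{equation}\label{eq:ballMass}
  \nu(B_r(y))\le\mu\big(S(y,Lr\delta(r))\big).
\end{equation}
If $I(x_*,y)=0$, Lemma~\ref{le:thin} bounds the right-hand side by $Cr\delta(r)/\rho^2=o(r)$.

Let $\nu$ be $s$-regular with $s<1$. We now know that $h:=I(x_*,y)>0$. Take $r=h/C$, with $C$ so large that $r\le1$ and $LDr\le h$. Then~\eqref{eq:ballMass} and Lemma~\ref{le:thin} give $h^s\le Ch/\rho^2$, which is the last claim.
\end{proof}

\subsection{Targets of High Dimension}

The main estimate only requires the local condition~\eqref{eq:local} on~$\mu$.

\begin{proposition}\label{pr:high}
Replace Assumption~\ref{as:main}\,(c) by~\eqref{eq:local}, and let $\nu$ be $s$-regular with $s>d-1$. There are $p>2$ and $C$, depending only on $c,\X,\Y,\Lambda,\rho_0,s$ and the constant in~\eqref{eq:regular}, such that
\begin{equation}\label{eq:strictConvex}
  |x-x_*|^p\le C\max\{I(x_*,y),I(x,y)\}\quad\mbox{for all}\quad x\in\X,\ y\in\Y_0 .
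\end{equation}
\end{proposition}

We shall bound the mass of those $y$ that have a long section through $x_*$ at a small height. To record the growth of a section with its height, we introduce an integer rank. Fix a length $w>0$ and a number $N\ge1$, to be chosen later. Tile $\R^d$ with a grid of closed cubes of diameter $w/N$. There is an integer $J$, depending only on $d$ and~$N$, such that fewer than $J$ cubes meet $B_{2w}(x_*)$. For compact $S\subset\X$, define
\[
  \rk S:=\begin{cases}
  0 & \mbox{if $x_*\notin S$ or $S\subset B_w(x_*)$,}\\
  J & \mbox{if $x_*\in S$ and $S\not\subset B_{2w}(x_*)$,}\\
  \#\{\mbox{cubes meeting $S$}\} & \mbox{otherwise.}
  \end{cases}
\]
The rank is monotone under inclusion. For $1\le j\le J$, set
\[
  A_j(h):=\{y\in\Y_0:\ \rk S(y,h)\ge j\}.
\]
These sets are closed, because $\{y:S(y,h)\cap F\ne\emptyset\}$ is closed for every closed~$F$. Let $\gamma:=s-(d-1)>0$ and $C_2:=2+2M+2ML^3$.

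\begin{lemma}\label{le:step}
There is a constant $C_3$, independent of $N$ and~$w$, such that for $1\le j<J$ and $0<h\le w/N^2$,
\[
  \nu(A_j(h))\le\nu(A_{j+1}(C_2h))+C_3N^{-\gamma}\,\nu(A_j(C_1C_2h)).
\]
\end{lemma}

\begin{proof}
In this proof, $C$ does not depend on $N,w,h,j$. Set
\[
  E:=A_j(h)\setminus A_{j+1}(C_2h),\qquad R:=Nh/w\le1/N .
\]
For $y\in E$, the nested sets $S(y,h)\subset S(y,C_2h)$ both have rank~$j$, so they meet the same cubes. Thus
\begin{equation}\label{eq:stall}
  \dist(x,S(y,h))\le w/N\quad\mbox{for}\quad y\in E,\ x\in S(y,C_2h).
\end{equation}

\emph{Step~1.} We claim that
\begin{equation}\label{eq:engulf}
  S(y',h)\subset S(y,C_2h)\quad\mbox{for}\quad y\in E,\ y'\in\Y,\ |y'-y|\le2R .
\end{equation}
Suppose instead that $x\in S(y',h)$ and $I(x,y)>C_2h$. Choose $x_0\in S(y,h)$ minimizing $\delta:=|\Phi_y(x)-\Phi_y(x_0)|$. By~\eqref{eq:triangle},
\[
  I(x,y)\le2h+2L^2R\delta .
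\]
On the $y$-segment from $x_0$ to $x$, pick a point $x_t$ with $I(x_t,y)=C_2h$. The distance from $\Phi_y(x_t)$ to $\Phi_y(S(y,h))$ equals $t\delta$. Hence~\eqref{eq:stall} gives $t\delta\le Lw/N$; that is, $Rt\delta\le Lh$. Now~\eqref{eq:quasi} yields
\[
  C_2h\le h+Mt(2h+2L^2R\delta)\le(1+2M+2ML^3)h,
\]
contradicting the definition of~$C_2$.

\emph{Step~2.} Let $E^R:=\bigcup_{y\in E}B_R(y)$. By~\eqref{eq:engulf}, every $(x,y')\in\Gamma$ with $y'\in E^R$ satisfies $x\in\bigcup_{y\in E}S(y,C_2h)$. We apply Lemma~\ref{le:cover} at height $C_2h$. As the rank is monotone, the choice $A=A_j(C_1C_2h)$ is admissible, and we obtain
\begin{equation}\label{eq:fat}
  \nu(E^R)\le C\nu(A_j(C_1C_2h)).
\end{equation}

\emph{Step~3.} It remains to show that $E$ is much lighter than~$E^R$. Fix $y\in E$ and $x\in S(y,h)$ with $|x-x_*|\ge w$. Let $y'\in E\cap B_{2R}(y)$. Using~\eqref{eq:engulf} with $y$ and $y'$ exchanged, we see that $x$ and $x_*$ belong to $S(y,h)\cap S(y',C_2h)$. By~\eqref{eq:fourPoint}, this implies $|\Delta(x,x_*;y,y')|\le(1+C_2)h$. The vector $e:=\Phi_y(x)-\Phi_y(x_*)$ satisfies $|e|\ge|x-x_*|/L\ge w/L$, so that~\eqref{eq:Delta2} gives
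\[
  \frac{|\br{e,y'-y}|}{|e|}\le\frac{(1+C_2)Lh}{w}+4L^2R^2\le\frac{CR}{N}.
\]
Thus $E\cap B_{2R}(y)$ lies within distance $CR/N$ of a hyperplane and can be covered by $CN^{d-1}$ balls of radius $R/N$. The upper bound in~\eqref{eq:regular} extends to arbitrary centers with a larger constant. Using both bounds,
\[
  \nu(E\cap B_{2R}(y))\le CN^{d-1}(R/N)^s\le CN^{-\gamma}\nu(B_R(y)).
\]
We sum over a maximal family of points $y\in E$ with mutual distances at least~$2R$. The balls $B_{2R}(y)$ cover $E$ and the balls $B_R(y)$ are disjoint, so that $\nu(E)\le CN^{-\gamma}\nu(E^R)$. Together with~\eqref{eq:fat}, this proves the lemma.
\end{proof}

The point of Lemma~\ref{le:step} is that the factor $N^{-\gamma}$ can be made arbitrarily small while the heights increase only by fixed factors.

\begin{proof}[Proof of Proposition~\ref{pr:high}]
Set $m=s+1$ and fix $N$ so large that $C_3N^{-\gamma}(C_1C_2)^m\le1/2$. This also fixes~$J$. Given $h_0>0$, consider the finite numbers
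\[
  G_j:=\sup_{h\ge h_0}h^{-m}\nu(A_j(h)),\qquad1\le j\le J .
\]
For $j<J$, we use Lemma~\ref{le:step} when $h\le w/N^2$ and the bound $\nu\le1$ otherwise. This gives $G_j\le\max\{C_2^mG_{j+1}+G_j/2,\,(N^2/w)^m\}$, and hence
\[
  G_j\le\max\{2C_2^mG_{j+1},\,(N^2/w)^m\}.
\]
We now let $w$ vary. Write $G(w)$ for the number $G_1$, which is defined through the sets
\[
  A_1(h)=\{y\in\Y_0:\ x_*\in S(y,h)\not\subset B_w(x_*)\}.
\]
Then $G_J=G(2w)$. Iterating over~$j$, we find a constant $C_4\ge1$, independent of $w$ and~$h_0$, with
\[
  G(w)\le C_4\max\{G(2w),w^{-m}\}.
\]
Moreover, $G(w)=0$ for $w>D:=\diam\X$. For $w\le D$, at most $1+\log_2(D/w)$ iterations thus yield $G(w)\le Cw^{-p}$ with $p=m+\log_2C_4>2$. As $h_0$ was arbitrary,
\begin{equation}\label{eq:decay}
  \nu(A_1(h))\le Ch^{s+1}w^{-p}\quad\mbox{for all}\quad h>0,\ 0<w\le D .
\end{equation}

Let $y\in\Y_0$ and $0<h\le1$, and suppose that $x,x_*\in S(y,h)$ with $w:=|x-x_*|>0$. As $I$ is Lipschitz, $A_1(2h)$ contains $\Y_0\cap B_{h/C}(y)$ and therefore has mass at least $h^s/C$. Comparison with~\eqref{eq:decay} gives $w^p\le Ch$. The same bound is trivial for $h>1$. Letting $h$ decrease to $\max\{I(x_*,y),I(x,y)\}$, we obtain~\eqref{eq:strictConvex}.
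\end{proof}

\begin{corollary}\label{co:high}
Let Assumption~\ref{as:main} and the weak MTW condition hold, and let $\nu$ be $s$-regular with $s>d-1$. Then $\Gamma=\{(T(y),y):y\in\Y_0\}$ for a map $T$ satisfying, for all $x\in\X$ and $y,y'\in\Y_0$,
\[
  I(x,y)\ge|x-T(y)|^p/C,\qquad|T(y)-T(y')|\le C|y-y'|^{1/(p-1)}.
\]
In particular, \eqref{eq:growth} holds.
\end{corollary}

\begin{proof}
Proposition~\ref{pr:high} applies at every $x_*\in\X$ with the same constants. Thus $S(y,0)$ is a singleton $\{T(y)\}$ for $y\in\Y_0$, and the first bound holds. As $\Gamma\subset\{I=0\}$ projects onto~$\Y_0$, it is the graph of~$T$. Finally, \eqref{eq:triangle} gives
\[
  |T(y')-T(y)|^p\le CI(T(y'),y)\le CL|T(y')-T(y)||y'-y|.\qedhere
\]
\end{proof}

The local form of Proposition~\ref{pr:high} also covers problems where neither support is convex.

\begin{corollary}
Let $c$ be quadratic and let $\mu,\nu$ have densities that are bounded above and below on bounded Lipschitz domains $\Omega,\Omega'$ and vanish elsewhere. Then any zero of $I$ in $(\overline\Omega\times\overline{\Omega'})\setminus\Gamma$ belongs to $\partial\Omega\times\partial\Omega'$.
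\end{corollary}

\begin{proof}
Take $\X=\Y$ to be a large ball. Both marginals are $d$-regular. If $I(x_*,y)=0$ with $x_*\in\Omega$ and $y\in\overline{\Omega'}$, then $S(y,0)=\{x_*\}$ by Proposition~\ref{pr:high}, and hence $(x_*,y)\in\Gamma$. The case $y\in\Omega'$ follows by exchanging the marginals.
\end{proof}

\section{Failure of Positivity}\label{se:negative}

\subsection{Targets of Intermediate Dimension}

Here we prove Theorem~\ref{th:main}\,(c). We use the cost $c(x,y)=-\br{x,y}$, which has the same $\pi_\eps$, $\pi_*$ and $I$ as $|x-y|^2/2$. Let $\mu$ be Lebesgue measure on
\[
  \X=Q\times[0,1],\qquad Q=[-1/2,1/2]^{d-1},
\]
and write $x=(\hat x,t)$ and $y=(\hat y,y_d)$. The ball $\Y$ is taken large enough to contain all gradients occurring below.

The idea is to start from a potential $\varphi$ with a vertical crease and add a small piece to the target. The new piece draws its mass from a wedge along the crease, beginning at the top face. The next lemma gives a condition under which the wedge ends before reaching the bottom, while $I$ still vanishes there.

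\begin{lemma}\label{le:wedge}
Let $\varphi:\X\to\R$ be convex and Lipschitz, and let $\sigma$ be a probability measure with compact support $\Sigma\subset\{y_d\ge0\}$ containing the origin. Suppose that, for some exponents $0<q<s$:
\begin{itemize}
\item[(i)] $\sigma\{y_d\le r\}\le Cr^s$ for all $r\ge0$;
\item[(ii)] for $y\in\Sigma$, the number $b(y):=\max_{\hat x\in Q}[\br{\hat x,\hat y}-\varphi(\hat x,t)]$ does not depend on $t\in[0,1]$, and for all such $y,t$ and $0<h\le1$,
\[
  \cL^{d-1}\{\hat x\in Q:\ \br{\hat x,\hat y}-\varphi(\hat x,t)>b(y)-h\}\ge h^q/C;
\]
\item[(iii)] $\nabla\varphi\in\Sigma'$ a.e., for a compact set $\Sigma'$ disjoint from~$\Sigma$.
\end{itemize}
Then for small $\theta>0$ there is a Borel set $V\subset\{t>1/2\}$ with $\mu(V)=\theta$ such that the transport from $\mu$ to
\[
  \nu:=\theta\sigma+(\nabla\varphi)_\#(\mu|_{\X\setminus V})
\]
has the following property: $F:=(Q\times[0,1/4])\times\Sigma$ is disjoint from $\Gamma$ and contains a spurious zero.
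\end{lemma}

\begin{proof}
\emph{Step~1: Construction.} Adjoin an isolated point $\dagger$ to $\Sigma$, with cost $c(x,\dagger)=-\varphi(x)$, and transport $\mu$ optimally to $\theta\sigma+(1-\theta)\delta_\dagger$. By duality there is a continuous function $u$, normalized by $u(\dagger)=0$, such that the optimal coupling sends $x$ to maximizers of $-c(x,\cdot)-u$. Set
\[
  \chi(x):=\max_{y\in\Sigma}[\br{x,y}-u(y)],\qquad V:=\{x\in\X:\chi(x)>\varphi(x)\}.
\]
For a.e.\ $x$, the maximizer defining $\chi(x)$ is $\nabla\chi(x)\in\Sigma$. The gradients of $\chi$ and $\varphi$ agree a.e.\ on $\{\chi=\varphi\}$, so this set is null by~(iii). It follows that $(\nabla\chi)_\#(\mu|_V)=\theta\sigma$. The gradient of the convex function $\psi:=\max\{\chi,\varphi\}$ therefore pushes $\mu$ to~$\nu$, and $\psi$ is a Kantorovich potential for this pair.

\emph{Step~2: $V\subset\{t>1/2\}$.} Constants in this step do not depend on~$\theta$. The function
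\[
  h(t):=\max_{\hat x\in Q}(\chi-\varphi)^+(\hat x,t)=\max_{y\in\Sigma}\big(b(y)+ty_d-u(y)\big)^+
\]
is nondecreasing. Applying~(ii) to a maximizing~$y$, we see that the slice of $V$ at level $t$ has measure at least $\min\{h(t),1\}^q/C$. As $\mu(V)=\theta$, it follows that $h(3/4)\to0$ as $\theta\to0$. We may thus assume $h(3/4)\le1$.

If $x=(\hat x,t)\in V$ and $y=\nabla\chi(x)$, then
\begin{equation}\label{eq:active}
  b(y)+ty_d-u(y)>0,
\end{equation}
and hence $h(t')\ge(t'-t)y_d$ for $t'\ge t$. Consider $t_n=1/2+2^{-n-2}$ and $h_n=h(t_n)$ for $n\ge0$, and let $\ell_n=(t_n-t_{n+1})/2=2^{-n-4}$. The part of $V$ between the levels $t_{n+1}$ and $t_{n+1}+\ell_n$ is mapped into $\{y_d\le h_n/\ell_n\}$. By~(i),
\[
  \ell_nh_{n+1}^q\le C(h_n/\ell_n)^s .
\]
That is, $h_{n+1}\le CB^nh_n^{1+\delta}$ with $B=2^{(s+1)/q}$ and $\delta=s/q-1>0$. This is De Giorgi's recursion: if $Ch_0^\delta\le B^{-1/\delta}$, induction gives $h_n\le B^{-n/\delta}h_0$. The condition holds for small~$\theta$, and then $h(1/2)=0$.

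\emph{Step~3: Conclusion.} The transport $\pi_*$ is concentrated on the closed set $(\{t\ge1/2\}\times\Sigma)\cup(\X\times\Sigma')$, which does not meet~$F$. As $0\in\spt\sigma$, we can let $y\to0$ in~\eqref{eq:active} to obtain $b(0)\ge u(0)$. Thus, on all of~$\X$,
\[
  \psi\ge\chi\ge-u(0)\ge-b(0)=\min_{\hat x\in Q}\varphi(\hat x,0)=\min_{\hat x\in Q}\psi(\hat x,0).
\]
So $\psi$ attains its minimum at a point $x$ of the bottom face. Then $(x,0)\in F$ and $I(x,0)=\psi(x)-\min\psi=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}\,(c)]
Let $1<s\le d-1$ and $\alpha=(s-1)/(d-2)\in(0,1]$. Choose an $\alpha$-regular probability measure $\kappa$ on $[0,1]$ with $0\in\spt\kappa$, such as a Cantor measure or, for $\alpha=1$, Lebesgue measure. Let $g$ be a convex function on $[-1/2,1/2]$ whose derivative pushes Lebesgue measure to~$\kappa$, and set
\[
  \varphi(x):=|x_1|+x_1^2/2+\sum_{i=2}^{d-1}g(x_i).
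\]
Then
\[
  \nu_1:=(\nabla\varphi)_\#\mu=\cL^1|_{\{1\le|y_1|\le3/2\}}\otimes\kappa^{\otimes(d-2)}\otimes\delta_0
\]
is $s$-regular. Let $\sigma$ be the image of $\kappa^{\otimes(d-2)}\otimes\cL^1|_{[0,1]}$ under the bi-Lipschitz map $(z,r)\mapsto(0,z,|z|+r)$. It is also $s$-regular. Its support $\Sigma$ contains the origin and lies in $\{y_1=0,\,|y|\le2y_d\}$. This gives conditions~(i) and~(iii) of Lemma~\ref{le:wedge}.

To check~(ii), let $\zeta\in\spt\kappa$ and $0<r\le1$. The interval where $|g'-\zeta|<r$ has length $\kappa(B_r(\zeta))$, comparable to~$r^\alpha$. Its closure contains a minimizer of $z\mapsto g(z)-\zeta z$, and on the interval this function exceeds its minimum by at most $Cr^{1+\alpha}$. The set in~(ii) therefore contains a box with one side of length $h/C$ and $d-2$ sides of length $h^{\alpha/(1+\alpha)}/C$. So~(ii) holds with
\[
  q=1+\frac{s-1}{1+\alpha}<s .
\]
The strict inequality is where $s>1$ is used. Let $\nu$ and $F$ be given by Lemma~\ref{le:wedge}. As $\varphi$ does not depend on $t$ and $V\subset\{t>1/2\}$, we have $\nu_1/2\le\nu-\theta\sigma\le\nu_1$. Hence $\nu$ is $s$-regular.

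It remains to bound $\pi_\eps(F)$. By the Schr\"odinger equations~\eqref{eq:Schrodinger}, the density of $\pi_\eps$ with respect to $\mu\otimes\nu$ has the form
\[
  Z(x,y)=\frac{e^{(\br{x,y}+\phi_\eps(y))/\eps}}{\int e^{(\br{x,y'}+\phi_\eps(y'))/\eps}\,\nu(dy')} .
\]
The denominator is nondecreasing in $t$ because $\Y_0\subset\{y_d\ge0\}$. For $0\le y_d\le\eps$ and $t\le1/4$, it follows that $Z((\hat x,4t),y)\le eZ((\hat x,t),y)$. For such~$y$,
\[
  1=\int_\X Z(x,y)\,dx\le4e\int_{Q\times[0,1/4]}Z(x,y)\,dx .
\]
Integrating in $y$ gives $\pi_\eps(F)\ge\theta\sigma(B_\eps(0))/(4e)\ge\eps^s/C$.
\end{proof}

The same lemma shows that for $s=d\ge3$, the regularity of $\nu$ in Theorem~\ref{th:main}\,(b) cannot be replaced by bounds on its density alone.

\begin{example}[Absolutely Continuous Target]\label{ex:ac}
Let $d\ge3$. We use a singular function of the type introduced by Pogorelov and Caffarelli; see~\cite{Caf3}. With $\varrho=|\hat x|$, $a=d/2>1$ and a small $\delta>0$, set $\varphi(x)=\varrho+\varrho^a(1+\delta t^2)$. Off the axis $\{\varrho=0\}$, its Hessian is positive definite and
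\[
  \det D^2\varphi=(\partial_\varrho\varphi)^{d-2}\big[2a(a-1)\delta(1+\delta t^2)-4a^2\delta^2t^2\big]
\]
lies between two positive constants. As the axis has codimension at least two, $\varphi$ is convex. Let $\sigma$ be uniform on the cone $\{|\hat y|\le y_d\le1/2\}$. Lemma~\ref{le:wedge} applies with $s=d$, $q=d-1$, $b\equiv0$ and $\Sigma'\subset\{|\hat y|\ge1\}$. Up to a null set, $\X\setminus V$ is the open set $\Int\X\cap\{\chi<\varphi,\,\varrho>0\}$, on which $\nabla\varphi$ is a diffeomorphism. Thus $\nu$ has a density that is bounded above and below on a bounded open set and vanishes elsewhere, and yet~\eqref{eq:E} fails.
\end{example}

\subsection{Negative Curvature}

We turn to Theorem~\ref{th:main}\,(d). Write $\pi^\nu$ and $I^\nu$ for the optimal transport and the rate function associated with $\nu\in\cP(\Y)$. They depend continuously on~$\nu$, for weak and uniform convergence, respectively. Indeed, let $\nu_n\to\nu$. Along a subsequence, the transports converge to some $\pi\in\Pi(\mu,\nu)$, and the normalized potentials converge uniformly by the Arzel\`a--Ascoli theorem. The limiting function $I$ has vanishing minima as in~\eqref{eq:min} and satisfies $\int I\,d\pi=0$. Hence $\pi=\pi^\nu$ and $I=I^\nu$ by uniqueness.

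We construct a path of marginals along which an isolated piece of the support appears. At the moment of its appearance, $I$ already vanishes there, but no mass is transported yet.

\begin{proof}[Proof of Theorem~\ref{th:main}\,(d)]
\emph{Step~1: A local minimum between two lower values.} By continuity, there are $\bar x\in\Int\X$, $\bar y\in\Int\Y$ and $\xi\perp\eta$ with $\fS_{\bar x,\bar y}(\xi,\eta)<0$. Consider the functions
\[
  m_y(x):=\Delta(x,\bar x;\bar y,y),\qquad m_y(\bar x)=0,\qquad\nabla m_y(\bar x)=\Psi_{\bar x}(y)-\Psi_{\bar x}(\bar y).
\]
For small $a>0$, define $y_\pm\in\Int\Y$ by $\Psi_{\bar x}(y_\pm)-\Psi_{\bar x}(\bar y)=\pm a\eta$. Take a short $\bar y$-segment passing through $\bar x$ in the direction~$\xi$. Along this segment, both $m_{y_+}$ and $m_{y_-}$ have vanishing first and negative second derivative at~$\bar x$, by formula~\eqref{eq:derivatives} of Appendix~\ref{se:maxPrinciple}. So there are points $x_+,x_-\in\Int\X$ on the segment, one on each side of~$\bar x$, at which both functions are negative.

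For small $\delta>0$, let $y_1,\dots,y_n$ be the points at which $\Psi_{\bar x}-\Psi_{\bar x}(\bar y)$ takes the values $\pm a\eta\pm\delta e_k$, for $1\le k\le d$ and all choices of signs. The convex hull of these values contains a neighborhood of the origin. Thus $g:=\max_im_{y_i}$ satisfies
\[
  g(\bar x)=0,\qquad g(x)\ge|x-\bar x|/C\ \mbox{ near }\bar x,\qquad g(x_+)<0,\quad g(x_-)<0 .
\]
Let $K\subset\X$ be a compact neighborhood of $\{x_+,x_-\}$ with $\max_Kg<0$. The point $\Phi_{\bar y}(\bar x)$ is interior to the convex hull of $\Phi_{\bar y}(K)$, so~\eqref{eq:Delta2} shows that $\max_Km_y\ge|y-\bar y|/C$ for $y$ near~$\bar y$. Using also~\eqref{eq:Delta1}, we find $r,\lambda>0$ such that $O:=B_r(\bar x)\times B_r(\bar y)\subset\X\times\Y$ and
\begin{equation}\label{eq:isolated}
  g(x)-m_y(x)+\max_Km_y\ge\lambda(|x-\bar x|+|y-\bar y|)\quad\mbox{on}\quad\overline O .
\end{equation}

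\emph{Step~2: A path of discrete marginals.} Fix $0<\tau_0<\min\{\lambda r,-\max_Kg\}$ and set $y_0=\bar y$. For $|\tau|\le\tau_0$, the function
\[
  \psi_\tau:=\max\{\tau,m_{y_1},\dots,m_{y_n}\}-c(\cdot,\bar y)
\]
is a maximum of functions of the form $-c(\cdot,y_i)+\mbox{const}$, $0\le i\le n$. Ties occur only on a null set, by the injectivity of~$\Psi_x$. Sending $x$ to the maximizing $y_i$ is an optimal transport, with potential~$\psi_\tau$, from $\mu$ to a measure $\nu_\tau=\sum_ia_i(\tau)\delta_{y_i}$ whose weights are continuous in~$\tau$. For $(x,y)\in\overline O$, we have
\begin{align*}
  I^{\nu_\tau}(x,y)&=\max_{x'\in\X}\big[\max\{g(x),\tau\}-m_y(x)-\max\{g(x'),\tau\}+m_y(x')\big]\\
  &\ge\lambda(|x-\bar x|+|y-\bar y|)-\tau,
\end{align*}
by restricting to $x'\in K$ and using~\eqref{eq:isolated}. For $\tau=\tau_0$, a neighborhood of $\bar x$ is sent to~$\bar y$. Consequently,
\begin{equation}\label{eq:path}
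  \min_{|\tau|\le\tau_0}\min_{\partial O}I^{\nu_\tau}>0,\qquad\min_{\overline O}I^{\nu_{-\tau_0}}>0,\qquad\pi^{\nu_{\tau_0}}(O)>0 .
\end{equation}

\emph{Step~3: Perturbation.} Let $\cM\subset\cP(\Y)$ be convex and weakly dense. Choose $\sigma_i\in\cM$ close to $\delta_{y_i}$ and a small $\theta>0$, and replace $\nu_\tau$ by
\[
  \sum_{i=0}^n\Big[(1-\theta)a_i(\tau)+\frac{\theta}{n+1}\Big]\sigma_i\in\cM .
\]
The new path, again denoted $(\nu_\tau)$, is continuous and uniformly close to the old one. It still satisfies~\eqref{eq:path}, because $\nu\mapsto I^\nu$ is uniformly continuous and $\nu\mapsto\pi^\nu(O)$ is lower semicontinuous. In addition, $\Y_0=\spt\nu_\tau$ no longer depends on~$\tau$.

Let $\tau_*=\inf\{\tau:\pi^{\nu_\tau}(O)>0\}$ and $\nu=\nu_{\tau_*}$. The second condition in~\eqref{eq:path} implies $\tau_*>-\tau_0$. Letting $\tau\uparrow\tau_*$ gives $\pi^\nu(O)=0$, so that $O$ is disjoint from $\spt\pi^\nu$. On the other hand, there are $\tau_k\to\tau_*$ such that $\spt\pi^{\nu_{\tau_k}}$ contains a point of~$O$. Any cluster point of these points is a zero of $I^\nu$ in $\overline O\cap(\X\times\Y_0)$. It lies in $O$ by the first condition in~\eqref{eq:path}, and is therefore a spurious zero.
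\end{proof}

\appendix

\section{Uniform Bound for the Density}\label{se:density}

\begin{proof}[Proof of Proposition~\ref{pr:density}]
Recall from \cite[Sections~1--3]{NW} that the density of $\pi_\eps$ is $e^{-I_\eps/\eps}$, where $I_\eps(x,y)=c(x,y)+\psi_\eps(x)-\phi_\eps(y)$ satisfies the Schr\"odinger equations
\begin{equation}\label{eq:Schrodinger}
  \int e^{-I_\eps(x',y)/\eps}\,\mu(dx')=\int e^{-I_\eps(x,y')/\eps}\,\nu(dy')=1\quad\mbox{for all}\quad(x,y)\in\X\times\Y,
\end{equation}
and that $\psi_\eps,\phi_\eps$ inherit the Lipschitz constant of~$c$. Set $\ell=\eps\log(1/\eps)$ and $r=\ell^{1/(d+1)}$, so that $\ell\le r\le1$. The first equation and the bound $\mu(B_\eps(x))\ge\eps^d/C$ imply
\begin{equation}\label{eq:minEps}
  -C\ell\le\min_{x\in\X}I_\eps(x,y)\le0,\qquad y\in\Y .
\end{equation}
The optimality of $\pi_*$ gives
\[
  \int I_\eps\,d\pi_*\le\int I_\eps\,d\pi_\eps=-\eps H(\pi_\eps|\mu\otimes\nu)\le0,
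\]
and hence $\int I_\eps^+\,d\pi_*\le C\ell$. For $x\in\X$ we have $\pi_*(B_r(x)\times\Y)\ge r^d/C$, so there is $(x',y)\in\Gamma$ with $|x'-x|<r$ and $I_\eps(x',y)\le C\ell/r^d=Cr$. By the Lipschitz property,
\begin{equation}\label{eq:partner}
  I(x,y)\le Cr\quad\mbox{and}\quad I_\eps(x,y)\le Cr .
\end{equation}

Next, we sum along a curve, as in \cite[Section~4.2.2]{BGN}. Join two given points of $\X$ by a $y$-segment, for an arbitrary $y\in\Y$. For $k\ge2$, let $z_0,\dots,z_k$ be its points at the times $i/k$, and choose $y_i$ such that $(z_i,y_i)$ satisfies~\eqref{eq:partner}. For $v:=\psi_\eps-\psi$, it follows from~\eqref{eq:minEps} and~\eqref{eq:partner} that
\[
  v(z_i)-v(z_{i+1})=(I_\eps-I)(z_i,y_i)-(I_\eps-I)(z_{i+1},y_i)\le Cr+I(z_{i+1},y_i).
\]
We have $I(z_1,y_0)\le Cr+C/k$. For $0<i<k$, we use $I(z_{i-1},y_i)\ge0$ and the smoothness of $c$ along the segment to obtain
\[
  I(z_{i+1},y_i)\le2I(z_i,y_i)+\big[\psi(z_{i+1})-2\psi(z_i)+\psi(z_{i-1})\big]+C/k^2 .
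\]
The brackets telescope, and their sum is at most $C/k$ as $\psi$ is Lipschitz. Hence $v(z_0)-v(z_k)\le C(kr+1/k)$. Choosing $k$ of order $r^{-1/2}$, we see that the oscillation of $v$ is at most $C\sqrt r$.

For fixed $y$, the difference $I_\eps(\cdot,y)-I(\cdot,y)$ equals $v$ up to a constant, and the minima of the two functions differ by at most $C\ell$. Therefore $|I_\eps-I|\le C\sqrt r\le C\eps^{1/(2d+3)}$.
\end{proof}

\section{Maximum Principle along Segments}\label{se:maxPrinciple}

For completeness we prove Lemma~\ref{le:max}, following the computation in~\cite{KM} and \cite[proof of Theorem~12.36]{Villani}; compare also \cite[Lemma~2.23]{GK}.

Let $(x_t)$ be a $y$-segment and $f(t)=c(x_t,y)-c(x_t,y')+\mbox{const}$. Fix a time~$t_0$ and write $x=x_{t_0}$, $\xi=\dot x_{t_0}$ and $\eta=\Psi_x(y')-\Psi_x(y)$. Let $(y_\tau)$ be the $x$-segment from $y$ to~$y'$. Without any sign condition on~$\fS$, we have
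\begin{equation}\label{eq:derivatives}
  f'(t_0)=\br{\xi,\eta},\qquad f''(t_0)=\int_0^1(1-\tau)\,\fS_{x,y_\tau}(\xi,\eta)\,d\tau .
\end{equation}
The first formula is the chain rule. For the second, consider
\[
  G(\tau):=-\frac{d^2}{dt^2}\Big|_{t=t_0}c(x_t,y_\tau)=-\br{D^2_{xx}c(x,y_\tau)\xi,\xi}+\br{\Psi_x(y_\tau),\ddot x_{t_0}}.
\]
The last term is affine in~$\tau$, so $G''(\tau)=\fS_{x,y_\tau}(\xi,\eta)$. As $\Phi_y(x_t)$ is affine in~$t$, we also have $G'(0)=0$. Now~\eqref{eq:derivatives} is Taylor's formula for $f''(t_0)=G(1)-G(0)$.

\begin{proof}[Proof of Lemma~\ref{le:max}]
The function $\fS$ is continuous in $(x,y)$ and quadratic in each of $\xi$ and~$\eta$. Splitting $\eta$ into components parallel and orthogonal to~$\xi$ gives
\[
  \fS_{x,y}(\xi,\eta)\ge\lambda|\xi|^2|\eta|^2-C|\xi||\eta||\br{\xi,\eta}|,
\]
with $\lambda=0$ under the weak condition and some $\lambda>0$ under the strong one. By~\eqref{eq:derivatives}, there is a constant $\beta\ge0$, depending only on $c,\X,\Y$, such that
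\[
  f''+\beta|f'|\ge a:=\lambda|x_1-x_0|^2|y-y'|^2/C\quad\mbox{on}\quad[0,1].
\]
If a smooth function $\phi$ satisfies $\phi''+\beta|\phi'|<a$, then $f-\phi$ has no interior maximum. Hence $f\le\phi$ on $[0,1]$ as soon as this holds at both endpoints.

Let $\omega(t)=(1-e^{-(\beta+1)t})/(1-e^{-(\beta+1)})$ and $M=\omega'(0)$. For $h>f(0)$, the choice $\phi=f(0)+(h-f(0))\omega$ gives~\eqref{eq:max}, and the case $h=f(0)$ follows by a limit. If $a>0$, the choice $\phi(t)=h-at(1-t)/(\beta+3)$ gives~\eqref{eq:maxStrong}. If $\lambda>0$ but $a=0$, then~\eqref{eq:maxStrong} follows from~\eqref{eq:max}.
\end{proof}

\end{document}
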